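# Computing Moments and Distributions of Weighted NetKAT Queries on Full ProbNetKAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProbNetKAT combines multicast, shared random choices, unbounded iteration and packet histories. Quantities such as expected congestion can be approximated from below, but the approximation comes with no error bound. The exact semantics offered by weighted NetKAT covers only the guarded fragment. We use weighted NetKAT policies as queries on the output of arbitrary ProbNetKAT programs. For finite inputs, rational probabilities and weights, and each of the six numeric semirings proposed for weighted NetKAT, we prove that the distribution of a query on $[0,\infty]$ and its moments of every positive rational order are computable to arbitrary precision. For real weights, every finite moment converges geometrically in the length of histories, and an algorithm finds an explicit bound. In contrast, finiteness of expectations and exact thresholds are undecidable, and a simple monotone query about pairs of histories cannot be approximated at all.

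## 1 Introduction

NetKAT [1] describes a network as a program, so that questions about forwarding become questions about automata. ProbNetKAT [6] adds random choice. Its purpose is quantitative: an operator who randomizes routes, or whose links fail at random, wants to know the resulting congestion and latency.

Obtaining these numbers has proved difficult. A ProbNetKAT program outputs a random set of packet histories, which may be infinite and have a continuous distribution. Smolka et al. [13] showed that unrolling iteration gives increasing approximations to the expectation of any Scott-continuous query. These are lower bounds, so no number of them establishes that a link stays within its capacity. Exact methods exist for programs without histories [14]. More recently, Suárez Acevedo et al. [15] introduced weighted NetKAT (wNetKAT) and obtained a computable semantics for *guarded* ProbNetKAT, which has histories but no multicast. They note that full ProbNetKAT, and interactions such as congestion, lie outside their framework.

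This paper computes such quantities for the full language. The network remains an arbitrary ProbNetKAT program, and a wNetKAT policy serves as the *query*: it weighs each output history, and the weights are added in its semiring. We show that the resulting random variable has a computable distribution and computable moments. We assume a finite input and rational constants. We assume nothing about termination, guardedness, nesting of iteration or the size of the output.

Two features of ProbNetKAT stand in the way. All packets in flight see the same coin, so they are correlated. Equal histories merge, so the output cannot be counted by counting executions. Together these features encode Post's correspondence problem, and they make it undecidable whether the expected number of outputs is finite. The expectation is nevertheless computable, because a finite expectation always has a finite certificate.

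Our contributions are as follows.

- We give a language model for full ProbNetKAT based on random matrices of languages (Section 4).
- For positive rational weights, we prove that every finite moment converges geometrically, with a bound that can be found algorithmically. We also control weights that are infinite with positive probability (Section 5).
- We deduce that moments and joint distributions of queries are computable over the six numeric semirings of [15]. This includes the expected load of the busiest link (Section 6.1).
- We show that finiteness and exact thresholds are undecidable, and that the result fails for general Scott-continuous queries (Section 6.2).

The appendices contain all proofs.

## 2 Quantitative Verification of ProbNetKAT with wNetKAT

### 2.1 Background: Policies as Queries

Started on a fixed packet, a wNetKAT policy assigns a weight to every history. Write $\pi!$ for the assignment that overwrites the current packet with $\pi$. Over the Real semiring, define

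$$\mathit{any}\triangleq\bigoplus_\pi \pi!,\qquad \mathit{all}\triangleq(\mathit{any};\mathsf{dup})^*;\mathit{any},\qquad \mathit{load}_t\triangleq \mathit{all};t;\mathsf{dup};\mathit{all}.$$

The policy $\mathit{all}$ gives every history weight 1, so its sum over a set is the size of that set. The policy $\mathit{load}_t$ counts the logged packets that satisfy the predicate $t$. When $t$ identifies a link, its sum over the output is the congestion of that link in the sense of [13]. Over the Arctic and Tropical semirings, queries similarly measure the latency of the slowest and fastest copies of a packet.

### 2.2 Why Compilation to Weighted Automata Fails

Some expectations are easy. Consider a single packet entering $(d;\mathsf{dup})^*$, where $d$ is dup-free. A history determines the iteration that produces it, and its probability is a product of one-hop probabilities. Expected sums then reduce to linear algebra. This breaks down once copies of a packet are logged at different rates.

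**Example 1.** Let $\mathit{step}_i\triangleq \mathsf{if}\ c=i\ \mathsf{then}\ (c\leftarrow0;\mathsf{dup};c\leftarrow i)\ \mathsf{else}\ \mathsf{skip}$, and run the following program on one packet:

$$(c\leftarrow1\ \&\ c\leftarrow2);\ \mathsf{while}\ c\ne0\ \mathsf{do}\ \big(c\leftarrow0\oplus_{1/2}(\mathit{step}_1\oplus_{1/2}\mathit{step}_2)\big).$$

Each round either stops the program or logs one of two copies. The copies merge if they were logged equally often. The output $O$ therefore satisfies

$$\mathbb E|O|=2-\sum_{n\ge0}2^{-2n-1}\binom{2n}{n}4^{-n}=2-\frac1{\sqrt3}.$$

The total weight of a wNetKAT policy with rational weights is rational or infinite. Hence no such policy denotes the function $h\mapsto\Pr[h\in O]$.

### 2.3 From Approximation to Verification

To obtain upper bounds for a loop, we cut its execution into blocks of $b$ iterations. We account for merging exactly inside each block and ignore it between blocks. This overestimates the output. If one block shrinks the weight in flight, the overestimate is a convergent geometric series. Our main task is to show that such a block exists whenever the true value is finite.

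**Example 2.** Run $(\mathsf{skip}\ \&\ (\mathsf{dup}\oplus_{1/2}\mathsf{drop}))^*$ on one packet, and give weight $2^{-n}$ to a history with $n$ logged packets. The total weight is almost surely 2. Yet no block shrinks the weight in flight, since every history survives forever.

The remedy is to set aside the states whose *possible* continuations already have finite total weight. We will prove that a shrinking block always exists on the remaining states.

## 3 Programs and Queries: Syntax and Semantics

### 3.1 Programs

Fix a finite set $\mathsf{Pk}$ of packets. We write a history as a nonempty word over $\mathsf{Pk}$ in chronological order, so its head packet comes last. Programs are given by

$$p,p'::=t\mid f\leftarrow n\mid\mathsf{dup}\mid p\ \&\ p'\mid p;p'\mid p\oplus_r p'\mid p^*,$$

where $t$ is a predicate and $r\in(0,1)$ is rational.

We use the semantics of [13], in which a program maps a set of histories to a random set of histories.

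- Predicates filter on the head packet, assignments modify it, and $\mathsf{dup}$ repeats it.
- $p\ \&\ p'$ returns the union of independent runs of $p$ and $p'$.
- $p;p'$ composes Markov kernels.
- $p\oplus_r p'$ flips one coin for the entire input set.
- $p^*$ is the supremum of $p^{(0)}=\mathsf{skip}$ and $p^{(n+1)}=\mathsf{skip}\ \&\ p;p^{(n)}$, where measures are ordered by their values on Scott-open sets.

### 3.2 Queries

A *query* is a wNetKAT policy $q$ with a starting packet $\pi_0$. We write $q(h)$ for the weight it gives to the history $h$. We consider the nine semirings of [15, Fig. 3]: the Boolean, Security and Why semirings, and the following six *numeric* semirings.

| Semiring | Carrier | Sum | Product |
|---|---|---|---|
| Real | $[0,\infty]$ | $+$ | $\cdot$ |
| Arctic | $\mathbb N\cup\{\pm\infty\}$ | $\max$ | $+$ |
| Tropical | $\mathbb N\cup\{\infty\}$ | $\min$ | $+$ |
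| Viterbi | $[0,1]$ | $\max$ | $\cdot$ |
| Probabilistic-union | $[0,1]\cup\{-\infty\}$ | $\max$ | $x+y-xy$ |
| Bottleneck | $\mathbb N\cup\{\pm\infty\}$ | $\max$ | $\min$ |

Numeric constants in queries are rational or infinite. We write $\preceq$ for the semiring order.

We need one result from [15]. By its Corollary 1 and its packet configuration semantics, one can compute a finite weighted automaton over $\mathsf{Pk}$ that assigns weight $q(h)$ to each history $h$. Since histories are nonempty, we may assume that it has one initial state $x_0$ and one final state $x_1$, both with unit weight.

**Definition 1 (Value of a Query).** If $O$ is the random output of a program, the *value* of $q$ is the semiring sum $X\triangleq\sum_{h\in O}q(h)$. Its *truncation* $X^{(m)}$ sums only over histories of length at most $m$. In a numeric semiring we regard both as elements of $[0,\infty]$, reading $-\infty$ as 0.

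Let $\psi(x)=x/(1+x)$, with $\psi(\infty)=1$. To *compute* $x\in[0,\infty]$ means to approximate $\psi(x)$ to any requested precision. Equivalently, one enumerates the rationals strictly below $x$ and the rationals strictly above it. For finite $x$, this yields approximations with any requested absolute error. Computability of functions on $[0,\infty]^k$ is also understood through $\psi$.

## 4 Language Model

Fix a finite alphabet $\Sigma$ and a finite index set $I$. We use $I\times I$ matrices of languages, with union as sum and concatenation as product. The empty word is $\varepsilon$.

**Definition 2 (Random Rational Languages).** *Expressions* are given by

$$e,e'::=A\mid e\cup e'\mid e\cdot e'\mid e\oplus_r e'\mid e^*,$$

where $A$ is a matrix of regular languages. An expression denotes a random matrix $M_e$. The binary operators take the union, product or $r$-biased choice of independent samples. For $e=d^*$, take independent copies $M_1,M_2,\dots$ of $M_d$ and put

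$$P_{m,n}\triangleq M_{m+1}\cdots M_n,\qquad N_m\triangleq\bigcup_{n\ge m}P_{m,n},\qquad M_e\triangleq N_0,$$

where $P_{m,m}$ is the identity. A *random rational language* is an entry $M_e(i,j)$. Algorithms receive it as the triple $(e,i,j)$.

Up to renaming, these are exactly the outputs of programs.

**Lemma 1 (Program–Language Correspondence).** The following translations are effective.

1. The output of a program on a finite input is distributed as a random rational language over $\mathsf{Pk}$.
2. For each random rational language $L$, there are a program and distinct packets $\pi$ and $\pi_c$ ($c\in\Sigma$) such that the output on $\{\pi\}$ is distributed as $\{\pi_{c_1}\cdots\pi_{c_n}\pi: c_1\cdots c_n\in L\}$.

The next lemma lets us absorb the automaton of a query into the language. Let $\sigma$ map each letter to a $J\times J$ matrix of regular languages, with $J$ finite. Extend $\sigma$ to words by products and to languages by unions.

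**Lemma 2 (Transductions).** If $L$ is a random rational language, then so is every entry of $\sigma(L)$, effectively.

Observations with finitely many outcomes can be evaluated exactly. This adapts the Markov chain construction of [14].

**Lemma 3 (Finite Observations).** Given $e$ and finitely many regular languages $R$, the joint distribution of all the events $M_e(i,j)\cap R\neq\emptyset$ is rational and can be computed exactly. For $e=d^*$ and a given $n$, the same holds jointly for the entries of $N_0$ and $P_{0,n}$.

In particular, we can compute the distribution of the part $L^{\le m}$ of $L$ consisting of words of length at most $m$. What remains is to bound the rest, $L^{>m}$.

## 5 Certificates for Iteration

Give each letter a positive rational weight. Let $\mathrm{wt}(w)$ be the product of the weights of the letters of $w$, and put

$$\mathrm{wt}_z(L)\triangleq\sum_{w\in L}z^{|w|}\mathrm{wt}(w),\qquad \mathrm{wt}(L)\triangleq\mathrm{wt}_1(L).$$

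These functions are subadditive on unions and submultiplicative on products, with $0\cdot\infty=0$.

For $s>0$ and a random variable $Y\ge0$, let $\|Y\|_s\triangleq(\mathbb E Y^s)^{1/\max(1,s)}$. This quantity is monotone, countably subadditive, and multiplicative on independent variables.

### 5.1 Finite Moments

**Definition 3 (Certificates).** A random language $L$ is *$s$-finite*, for $s>0$, if $\mathbb E\,\mathrm{wt}(L)^s<\infty$. It is *$0$-finite* if $\mathrm{wt}(L)<\infty$ almost surely. For $s>0$, an *$s$-certificate* is a pair of rationals $z>1$ and $C$ with $\|\mathrm{wt}_z(L)\|_s\le C$.

A certificate is an explicit error bound, since for $1\le y<z$ it gives

$$\|\mathrm{wt}_y(L^{>m})\|_s\le C\,(y/z)^{m\min(1,s)}.\tag{1}$$

**Theorem 1 (Completeness of Certificates).** There is a procedure that, given a random rational language $L$, positive rational letter weights and a rational $s>0$, halts if and only if $L$ is $s$-finite. When it halts, it returns an $s$-certificate.

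The procedure recurses on the expression. At an iteration, it searches for a shrinking block as in Section 2.3.

To see why the search succeeds, consider a state whose possible continuations have infinite total weight. A word that visits this state infinitely often eventually receives every possible continuation, which makes the output infinitely heavy. So if the output has finite weight, each word visits the state only finitely often. Dominated convergence then forces the weight in flight at that state to zero.

### 5.2 Distributions

The distribution of $\mathrm{wt}(L)$ is meaningful even when its mean is infinite. Moments of order below 1 give access to it.

**Theorem 2 (Small Moments).** Every $0$-finite random rational language is $s$-finite for some $s>0$.

A weight may also be infinite with positive probability. We then ask for a truncation that, with high probability, is either already large or nearly complete.

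**Definition 4 (Moduli).** Let $\mathrm{Bad}(L,m,\delta)$ be the event that $\mathrm{wt}(L^{\le m})\le1/\delta$ and $\mathrm{wt}(L^{>m})>\delta$. A *modulus* for $L$ maps each rational $\delta\in(0,1)$ to an $m$ with $\Pr[\mathrm{Bad}(L,m,\delta)]\le\delta$.

**Theorem 3 (Computable Moduli).** A modulus can be computed from any random rational language and positive rational letter weights.

At an iteration, Theorems 1 and 2 let us enumerate the states whose future weight is almost surely finite. We never learn that the list is complete, but we do not need to. Almost every execution either eventually leaves all other states or accumulates infinite weight, and both outcomes become visible after finitely many steps.

## 6 Computability and Undecidability Results

### 6.1 Computability of Queries

We can now state the main result.

**Theorem 4 (Computable Queries).** Let $O$ be the output of a ProbNetKAT program on a finite input. Let $X,X_1,\dots,X_k$ be the values on $O$ of queries over the numeric semirings, with rational or infinite constants. Uniformly in these data:

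1. $\mathbb E X^s\in[0,\infty]$ is computable for every rational $s>0$.
2. $\mathbb E\,\varphi(X_1,\dots,X_k)$ is computable for every computable continuous $\varphi:[0,\infty]^k\to\mathbb R$.
3. Over the Real semiring, if $s>0$ is rational and $\mathbb E X^s<\infty$, one can find rationals $C$ and $\rho<1$ such that $\|X-X^{(m)}\|_s\le C\rho^m$ for all $m$.

**Corollary 1 (Verification).** In the setting of Theorem 4, for rational $s>0$:

1. For rational $r$, whether $\mathbb E X^s\le r$ can be decided under the promise that $\mathbb E X^s\ne r$.
2. $\mathbb E(\max_l X_l)^s$ is computable. In particular, so is the expected load of the busiest link.
3. For a Real query with $\mathbb E X^s<\infty$, one can compute how far to unroll the approximants of [13] to reach any requested accuracy.

### 6.2 Undecidability of Exact Questions

The promise in Corollary 1 is necessary, and Theorem 4 cannot be strengthened to decide whether its answer is finite.

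**Theorem 5 (Limits of Verification).** For programs run on a single packet, with the packet space part of the input, the following are undecidable.

1. Whether $\mathbb E|O|\ge2$, even when $|O|\le2$ always.
2. Whether $\mathbb E X\le r$, for a rational $r$ and a Real query with $X\le2$.
3. Whether $\mathbb E|O|<\infty$, even when $O$ is almost surely finite.
4. Whether a Real query is almost surely finite or almost surely infinite, given that one of the two holds.
5. Whether the event "$O$ contains two histories that differ only in their last logged packet" has probability 0 or 1, given that one of the two holds.

The event in (5) is Scott-open, so the approximants of [13] converge to its probability. Yet no algorithm approximates that probability with error below $1/2$. Theorem 4 therefore depends on the particular form of wNetKAT queries, and does not follow from continuity alone.

## 7 Related Work

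The closest work is [13] and [15]. From [13] we take the semantics of ProbNetKAT and the congestion query. That paper covers all programs and all Scott-continuous queries, with convergence from below. From [15] we take the query language, its semirings and its compilation to automata. That paper gives exact answers, but its probabilistic instance covers guarded programs on a single input history. We know of no earlier method that gives convergent upper bounds on expected congestion for all programs.

Smolka et al. [14] compute the semantics of dup-free programs with absorbing Markov chains. Lemma 3 is their idea combined with a finite monoid. Lu et al. [11] give a fast symbolic implementation of dup-free wNetKAT. Ong, Ma and Kozen [12] combine probability and nondeterminism using multisets and independent agents, so their model has neither merging nor shared coins.

Kahn [8] first embedded Post's correspondence problem in ProbNetKAT, and proved several bounds on distributions and comparisons between programs undecidable. Theorem 5 applies this approach to expectations. Its second item also uses a classical complementation device for rational relations [5].

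Two ideas come from probability theory. Deriving exponential decay from a contraction at one finite scale goes back to Hammersley's work on percolation [7]. The step from almost-sure convergence to exponential convergence in Theorem 2 follows Kesten [9] and Bougerol and Picard [3], who treat stationary sums and products of numerical matrices. Our contribution is to show that, despite merging and repeated histories, a finite query always produces such a contraction.

## 8 Conclusion

For finite inputs and rational constants, numeric wNetKAT queries on full ProbNetKAT have computable distributions and moments. Upper bounds on expected congestion can thus be verified whenever they hold strictly, while exact thresholds are undecidable.

These are computability results, and we make no claim about efficiency. Indeed, by Theorem 5(3), the time needed to find a certificate has no computable bound. It would be useful to identify classes of networks for which short blocks suffice, and to search for those blocks with the symbolic techniques of [11].

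## A Language Model

### A.1 Proof of Lemma 1

(1) Take $\Sigma=I=\mathsf{Pk}$. Let a matrix act on a set $a$ of histories by

$$a\cdot M\triangleq\{wu\beta: w\alpha\in a,\ u\in M(\alpha,\beta)\}.$$

Then $a\cdot(MM')=(a\cdot M)\cdot M'$, and the action preserves arbitrary unions of matrices. Translate the primitives to constants whose only nonempty entries are:

- $\{\varepsilon\}$ at $(\alpha,\alpha)$ for each $\alpha$ satisfying $t$, for a predicate $t$;
- $\{\varepsilon\}$ at each $(\alpha,\alpha[f:=n])$, for $f\leftarrow n$;
- $\{\alpha\}$ at each $(\alpha,\alpha)$, for $\mathsf{dup}$.

Translate each operator to its counterpart. We claim that if $p$ translates to $e$, then $a\cdot M_e$ is distributed as the output of $p$ on $a$, for every $a$. This is immediate for primitives and follows by induction for the binary operators.

For iteration, induction on $n$ shows that $a\cdot\bigcup_{t\le n}P_{0,t}$ is distributed as the output of $p^{(n)}$. These sets increase to $a\cdot N_0$. A Scott-open set contains the union of an increasing chain exactly when it contains all sufficiently late members. Its probability under $a\cdot N_0$ is therefore the supremum of its probabilities under the $p^{(n)}$, which proves the claim.

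Finally, fix an index $i$. Define constants by $A(i,\alpha)=\{w:w\alpha\in a\}$ and $A'(\beta,i)=\{\beta\}$, with all other entries empty. Then $a\cdot M_e=(AM_eA')(i,i)$.

(2) Let $L=M_e(i,j)$. Use fields $\mathit{st}\in I\cup\{0\}$ and $\mathit{sym}\in\Sigma\cup\{0\}$, where 0 is fresh. The packet $\pi$ has both fields 0, and $\pi_c$ has $\mathit{st}=0$ and $\mathit{sym}=c$.

Translate a letter $c$ to $\mathit{sym}\leftarrow c;\mathsf{dup};\mathit{sym}\leftarrow0$. Through regular expressions, this gives a program $[R]$ for each regular language $R$. Translate a constant $A$ to the parallel composition, over $k,l\in I$, of

$$\mathit{st}=k;\ \mathit{st}\leftarrow0;\ [A(k,l)];\ \mathit{st}\leftarrow l.$$

Translate operators to their counterparts, obtaining a program $p$. By induction, on packets with $\mathit{st}\in I$ and $\mathit{sym}=0$, the matrix of $p$ from part (1) is $M_e$ with each $c$ renamed to $\pi_c$. The required program is $\mathit{st}\leftarrow i;p;\mathit{st}=j;\mathit{st}\leftarrow0$. ∎

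### A.2 Proof of Lemma 2

Applied blockwise, $\sigma$ maps matrices indexed by $I$ to matrices indexed by $I\times J$. It preserves the identity, products and arbitrary unions. Matrices of regular languages are effectively closed under union, product and star, so $\sigma$ maps constants to computable constants. Applying $\sigma$ to every constant in $e$ therefore gives an expression for $\sigma(M_e)$. ∎

### A.3 Proof of Lemma 3

Compute a homomorphism $\mu$ from $\Sigma^*$ to a finite monoid that recognizes all the given languages. Taking images under $\mu$ preserves unions and products, and $\mu(M_e)$ ranges over a finite set of matrices. We compute its distribution by induction. Constants and binary operators are immediate.

For $e=d^*$, the pairs

$$\Big(\mu(P_{0,n}),\ \bigcup_{t\le n}\mu(P_{0,t})\Big)\tag{2}$$

form a finite Markov chain. Its transition probabilities are rational and known by induction. The second component only grows, so it is constant on each bottom strongly connected component. The chain almost surely enters one of these, after which that constant equals $\mu(N_0)$. The probabilities of entering them solve a rational linear system.

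For the last assertion, use $N_0=\bigcup_{t<n}P_{0,t}\cup P_{0,n}N_n$. The matrices $\mu(M_1),\dots,\mu(M_n),\mu(N_n)$ are independent and have known distributions. ∎

## B Certificates

### B.1 Preliminaries

The *support* of a random language $L$ is $\{w:\Pr[w\in L]>0\}$. Since there are countably many words, $L$ is almost surely contained in its support. We call $L$ *live* if its support is nonempty.

By induction, using independence for products, the supports of the entries of $M_e$ are obtained by replacing each $\oplus_r$ in $e$ with $\cup$. They are therefore effectively regular.

For a regular language $R$, take a trim deterministic automaton. Let $D(x,y)$ be the total weight of the letters leading from state $x$ to state $y$. Then $\mathrm{wt}_z(R)$ is finite exactly when $zD$ has spectral radius below 1. For rational $z$ this is decidable, and a finite value can be read from $(\mathrm{Id}-zD)^{-1}$. The condition is open in $z$. Hence we can decide whether $\mathrm{wt}(R)<\infty$, and if so compute an $s$-certificate for $R$.

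**Lemma 4 (Inheritance).** Let $s\ge0$. Suppose that $L\supseteq L_1L_2L_3$, where the three factors are independent and $L_1,L_3$ are live. If $L$ is $s$-finite, then so is $L_2$.

*Proof.* Choose $u$ and $v$ in the supports of $L_1$ and $L_3$. The event that $u\in L_1$ and $v\in L_3$ has positive probability and is independent of $L_2$. On this event, $\mathrm{wt}(L)\ge\mathrm{wt}(uv)\,\mathrm{wt}(L_2)$. ∎

The next lemma is a standard consequence of Lévy's zero–one law [4]. Let $\mathcal F_n$ be the $\sigma$-algebra generated by $M_1,\dots,M_n$.

**Lemma 5 (Retrying).** Let $A_n\in\mathcal F_n$. Let $E_n$ be an event determined by $M_{n+1},M_{n+2},\dots$, with $\Pr[E_n]\ge\kappa>0$. Almost surely, if infinitely many $A_n$ occur, then infinitely many $A_n\cap E_n$ occur.

*Proof.* Let $H_m=\bigcup_{n\ge m}(A_n\cap E_n)$. For $n\ge m$ we have $\Pr[H_m\mid\mathcal F_n]\ge\kappa\mathbf 1_{A_n}$. By Lévy's law, the left side converges almost surely to $\mathbf 1_{H_m}$. So, almost surely, if infinitely many $A_n$ occur then every $H_m$ occurs. ∎

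### B.2 Decay of the Weight in Flight

Fix $e=d^*$ and an entry $L=N_0(i,j)$. Let $K(k,l)$ be the support of $N_0(k,l)$. We can compute the sets

$$T\triangleq\{k:K(i,k)\ne\emptyset\text{ and }K(k,j)\ne\emptyset\},\qquad U\triangleq\{k\in T:\mathrm{wt}(K(k,j))=\infty\}.$$

Let $P^U_{m,n}$ be the product of the $U\times U$ submatrices of $M_{m+1},\dots,M_n$, and define

$$Z_{m,n}(y)\triangleq\sum_{k,l\in U}\mathrm{wt}_y\big(P^U_{m,n}(k,l)\big).$$

Subadditivity and submultiplicativity of $\mathrm{wt}_y$ give

$$Z_{m,t}(y)\le Z_{m,n}(y)\,Z_{n,t}(y)\qquad(m\le n\le t),\tag{3}$$

and the two factors are independent.

**Lemma 6 (Decay).** Let $s\ge0$ and suppose that $L$ is $s$-finite.

1. $M_d(k,l)$ and $N_0(k,j)$ are $s$-finite for all $k,l\in T$.
2. $Z_{0,n}(1)\to0$ almost surely.
3. If $s>0$, then $\|Z_{0,n}(1)\|_s\to0$.

*Proof.* Choose $m,n$ such that $P_{0,m}(i,k)$ and $P_{0,n}(l,j)$ are live. Then $L$ contains both

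$$P_{0,m}(i,k)\,M_{m+1}(k,l)\,P_{m+1,m+1+n}(l,j)\quad\text{and}\quad P_{0,m}(i,k)\,N_m(k,j).$$

Lemma 4 gives the first claim.

Now fix $k,l\in U$ and put $Y_n=\mathrm{wt}(P_{0,n}(k,l))$. Since $P^U_{0,n}(k,l)\subseteq P_{0,n}(k,l)$, it suffices to prove the other two claims for $Y_n$.

*Step 1: almost surely, each word lies in only finitely many $P_{0,n}(k,l)$.* Fix a word $w$ and let $A_n$ be the event $w\in P_{0,n}(k,l)$. For each $v\in K(l,j)$, apply Lemma 5 with $E_n$ the event $v\in N_n(l,j)$. On $A_n\cap E_n$ we have $wv\in N_0(k,j)$. There are countably many $v$. So, almost surely, if infinitely many $A_n$ occur then

$$wK(l,j)\subseteq N_0(k,j).$$

The left side has infinite weight because $l\in U$. The right side almost surely has finite weight, by the first claim. Hence, almost surely, only finitely many $A_n$ occur.

*Step 2: dominated convergence.* Fix one $v\in K(l,j)$. Let $E_n$ be as above, with probability $\kappa>0$. Let $D_n=P_{0,n}(k,l)\,v$ on $E_n$, and $D_n=\emptyset$ otherwise. Then

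$$D_n\subseteq N_0(k,j),\qquad \mathrm{wt}(D_n)=\mathrm{wt}(v)\,Y_n\mathbf 1_{E_n}.$$

Almost surely, $N_0(k,j)$ has finite weight and each of its words lies in only finitely many $D_n$. Dominated convergence for sums gives $\mathrm{wt}(D_n)\to0$ almost surely.

For rational $\delta>0$, apply Lemma 5 with $A_n=\{Y_n>\delta\}$. Almost surely only finitely many $A_n\cap E_n$ occur, so only finitely many $A_n$ occur. Thus $Y_n\to0$ almost surely.

If $s>0$, then $\mathrm{wt}(D_n)^s$ is dominated by the integrable variable $\mathrm{wt}(N_0(k,j))^s$. Since $Y_n$ and $E_n$ are independent,

$$\kappa\,\mathrm{wt}(v)^s\,\mathbb E Y_n^s=\mathbb E\,\mathrm{wt}(D_n)^s\to0.$$

This proves the third claim. ∎

**Lemma 7 (Block Bound).** Suppose that $i\in U$, $s>0$, $y\ge1$, $b\ge1$ and $\|Z_{0,b}(y)\|_s\le\rho<1$. Put

$$R_n\triangleq1+\sum_{k\in U,\ l\in T\setminus U}\mathrm{wt}_y(M_n(k,l))\,\mathrm{wt}_y(K(l,j)).$$

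Then

$$\|\mathrm{wt}_y(L)\|_s\le\frac{\|R_1\|_s}{1-\rho}\sum_{c=0}^{b-1}\|Z_{0,c}(y)\|_s.$$

*Proof.* Each word of $L$ lies in a product $M_1(k_0,k_1)\cdots M_t(k_{t-1},k_t)$ with $k_0=i$ and $k_t=j$. Almost surely, all these indices are in $T$. If they are all in $U$, the word lies in $P^U_{0,t}(i,j)$. Otherwise, let $k_{n+1}$ be the first index outside $U$. The word then lies in

$$P^U_{0,n}(i,k_n)\,M_{n+1}(k_n,k_{n+1})\,K(k_{n+1},j).$$

Hence $\mathrm{wt}_y(L)\le\sum_{n\ge0}Z_{0,n}(y)R_{n+1}$, and the two factors of each term are independent. For $n=tb+c$ with $0\le c<b$, inequality (3) gives $\|Z_{0,n}(y)\|_s\le\rho^t\|Z_{0,c}(y)\|_s$. Summing over $t$ and $c$ proves the bound. ∎

### B.3 Proof of Theorem 1

A certificate implies $s$-finiteness. It therefore suffices to give a procedure that returns only valid certificates and halts on all $s$-finite inputs. We recurse on the expression. Finitely many certificates can always be given a common $z$ by taking the least one.

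*Constant.* Use Section B.1, and run forever if the weight is infinite.

*Union or choice.* If $L$ is $s$-finite, so are the corresponding entries of both operands, because $0<r<1$. The language $L$ is contained in their union. Obtain certificates for both and add the bounds.

*Product.* Here $L=\bigcup_kM_e(i,k)M_{e'}(k,j)$. Discard each $k$ for which a factor is not live. If $L$ is $s$-finite, so are all remaining factors, by Lemma 4. Obtain their certificates, with bounds $C_k$ and $C'_k$. By independence, $\sum_kC_kC'_k$ is a bound for $L$.

*Iteration.* If $\mathrm{wt}(K(i,j))<\infty$, return a certificate for the regular language $K(i,j)$, which almost surely contains $L$. Otherwise $i\in U$, and we proceed as follows.

1. Recursively obtain certificates for all $M_d(k,l)$ with $k,l\in T$. Compute certificates for the regular languages $K(l,j)$ with $l\in T\setminus U$. Let $z>1$ be common to all of them.
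2. Search for $b\ge1$ and rationals $y\in(1,z)$ and $\rho<1$ with $\|Z_{0,b}(y)\|_s<\rho$.
3. Return $y$ and a rational upper bound on the right side of Lemma 7.

These steps are effective. Step 1 gives a rational $B\ge\|Z_{0,1}(z)\|_s$, so $\|Z_{0,b}(z)\|_s\le B^b$ for $b\ge1$, by (3). Also $Z_{0,0}(z)=|U|$. For $b\ge1$, the matrix $P^U_{0,b}$, padded with empty entries, is denoted by an expression. Lemma 3 thus gives the distribution of the contribution to $Z_{0,b}(y)$ from words of length at most $m$. As in (1), the remainder has $\|\cdot\|_s$ at most $B^b(y/z)^{m\min(1,s)}$. Hence $\|Z_{0,b}(y)\|_s$ is computable, and the strict inequalities in step 2 can be tested in parallel. By Lemma 7, the result is a valid certificate.

Suppose that $L$ is $s$-finite. Step 1 halts by Lemma 6(1) and induction. By Lemma 6(3), $\|Z_{0,b}(1)\|_s<1$ for some $b\ge1$. As $y\downarrow1$, we have $\|Z_{0,b}(y)\|_s\to\|Z_{0,b}(1)\|_s$ by dominated convergence, with dominating variable $Z_{0,b}(z)^s$. So step 2 halts. ∎

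### B.4 Proof of Theorem 2

We use Kingman's theorem [10] in the following form [16, Theorem 10.1]. Let $\vartheta$ be an ergodic map preserving a probability measure. Let $g_n$ be measurable functions into $[-\infty,\infty)$, with $g_1^+$ integrable and $g_{m+n}\le g_m+g_n\circ\vartheta^m$. Then $g_n/n$ converges almost surely to $\inf_n\mathbb E g_n/n$.

The proof is by induction on the expression. An $s$-finite language is $s'$-finite for all $s'<s$, so finitely many languages can share an exponent. Constants are immediate. For binary operators, the relevant entries of the operands are $0$-finite as in Section B.3. Induction and the same estimates, with $z=1$, give the claim.

For iteration, we may assume $i\in U$, since otherwise $\mathrm{wt}(L)$ is almost surely bounded. By Lemma 6(1) and induction, all $M_d(k,l)$ with $k,l\in T$ are $s_0$-finite for some $s_0>0$. Write $Z_{m,n}$ for $Z_{m,n}(1)$. By (3), each $Z_{m,n}$ has a finite moment of order $s_0$. Kingman's theorem, applied to the shift on $(M_n)$, gives

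$$\frac1n\log Z_{0,n}\to\gamma\triangleq\inf_{n\ge1}\frac1n\mathbb E\log Z_{0,n}\quad\text{almost surely}.$$

We claim that $\gamma<0$. By Lemma 6(2), there is a $c\ge1$ such that the event "$Z_{0,n}\le\frac12$ for all $n\ge c$" has probability $\kappa>0$. Call a time $m$ *good* if $Z_{m,n}\le\frac12$ for all $n\ge m+c$. By Birkhoff's ergodic theorem, the good times almost surely have density $\kappa$.

Keep every $c$-th good time, obtaining $m_0<m_1<\cdots$. Then $m_{t+1}-m_t\ge c$ and $m_t/t\to c/\kappa$. By (3), $Z_{0,m_t}\le2^{-t}Z_{0,m_0}$. Hence $\gamma\le-(\kappa/c)\log2<0$.

Choose $b$ with $\mathbb E\log Z_{0,b}<0$. As $s\downarrow0$, the variables $(Z_{0,b}^s-1)/s$ decrease to $\log Z_{0,b}$, and they are integrable for $s\le s_0$. By monotone convergence, $\mathbb EZ_{0,b}^s<1$ for some $s\in(0,s_0]$. Lemma 7, with $y=1$, shows that $L$ is $s$-finite. ∎

## C Moduli

The event $\mathrm{Bad}(L,m,\delta)$ shrinks when either $m$ or $\delta$ grows. By (1) and Markov's inequality, any certificate yields a modulus.

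**Lemma 8 (Closure of Moduli).** From moduli for $L_1$ and $L_2$, which need not be independent, one can compute a modulus for $L_1\cup L_2$. If each is also given as a random rational language, one can compute a modulus for $L_1L_2$.

*Proof.* For unions, observe that

$$\mathrm{Bad}(L_1\cup L_2,m,\delta)\subseteq\mathrm{Bad}(L_1,m,\delta/2)\cup\mathrm{Bad}(L_2,m,\delta/2).$$

For products, use Lemma 3 to find $b$ such that, for $t=1,2$, the event "$L_t\ne\emptyset$ but $L_t^{\le b}=\emptyset$" has probability at most $\delta/4$. Such a $b$ exists because these events decrease to the empty event. Let $c\le1$ be the least weight of a word of length at most $b$, and put $\delta'=c\delta^2/4$. Choose $m\ge b$ with $\Pr[\mathrm{Bad}(L_t,m,\delta')]\le\delta'$ for $t=1,2$.

The four exceptional events have total probability at most $\delta$. Outside them, we show that $\mathrm{Bad}(L_1L_2,2m,\delta)$ fails. This is clear if a factor is empty. Otherwise, both factors contain a word of length at most $b$.

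Suppose that $\mathrm{wt}((L_1L_2)^{\le2m})\le1/\delta$. Concatenating with a short word of the other factor shows that $\mathrm{wt}(L_t^{\le m})\le1/(c\delta)\le1/\delta'$. Hence $\mathrm{wt}(L_t^{>m})\le\delta'$ and $\mathrm{wt}(L_t)\le2/(c\delta)$. Since

$$(L_1L_2)^{>2m}\subseteq L_1^{>m}L_2\cup L_1L_2^{>m},$$

its weight is at most $4\delta'/(c\delta)=\delta$. ∎

*Proof of Theorem 3.* We recurse on the expression. For a constant, the event $\mathrm{Bad}$ is deterministic and decidable by Section B.1. It fails for all large $m$, whether the total weight is finite or infinite. For a choice, take the larger of the two moduli. Unions and products follow from Lemma 8.

For iteration, let $L=N_0(i,j)$ and

$$G\triangleq\{k\in I:N_0(k,j)\text{ is $0$-finite}\}.$$

Run the procedure of Theorem 1 on every $N_0(k,j)$, for $s=1,\frac12,\frac13,\dots$, in parallel. Let $G_n$ be the set of indices certified within $n$ steps of this computation. Then $G_n\subseteq G$, and Theorem 2 gives $G_n=G$ for all large $n$.

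Let $H_n$ be the event

$$\mathrm{wt}(L^{\le n})\le1/\delta\quad\text{and}\quad P_{0,n}(i,k)\ne\emptyset\text{ for some }k\notin G_n.$$

Its probability can be computed exactly by Lemma 3. We claim that it tends to 0.

For $k\notin G$, apply Lemma 5 to the events $P_{0,n}(i,k)\ne\emptyset$ and $\mathrm{wt}(N_n(k,j))=\infty$. When both occur, $\mathrm{wt}(L)=\infty$. So almost surely, either $\mathrm{wt}(L)=\infty$, or $P_{0,n}(i,k)$ is eventually empty for every $k\notin G$. In either case only finitely many $H_n$ occur, which proves the claim.

Search for an $n$ with $\Pr[H_n]\le\delta/2$, and put

$$L'\triangleq\bigcup_{t<n}P_{0,t}(i,j)\ \cup\bigcup_{k\in G_n}P_{0,n}(i,k)\,N_n(k,j).$$

Induction and Lemma 8 give moduli for the entries of $P_{0,t}$ with $t\le n$. The certificates give moduli for $N_n(k,j)$ with $k\in G_n$. Lemma 8 then gives a modulus for $L'$. Choose $m\ge n$ with $\Pr[\mathrm{Bad}(L',m,\delta/2)]\le\delta/2$.

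If $\mathrm{Bad}(L,m,\delta)$ occurs and $H_n$ does not, then $P_{0,n}(i,k)=\emptyset$ for all $k\notin G_n$, and so $L=L'$. Therefore

$$\mathrm{Bad}(L,m,\delta)\subseteq H_n\cup\mathrm{Bad}(L',m,\delta/2),$$

which has probability at most $\delta$. ∎

## D Computability of Queries

By Lemma 1, we may take $O$ to be a random rational language. Below, $\sigma$ maps each packet to a matrix indexed by the states of the query automaton, and $L=\sigma(O)(x_0,x_1)$. By Lemma 2, $L$ is a random rational language. Transitions whose weight is the semiring zero are treated as absent and mapped to $\emptyset$.

### D.1 The Real Semiring

Introduce a fresh letter $c$ for each transition $(x,\alpha,y)$. If the transition has finite weight, give $c$ that weight and set $\sigma(\alpha)(x,y)=\{c\}$. If its weight is infinite, give $c$ weight 1 and set $\sigma(\alpha)(x,y)=c\,\#^*$, where $\#$ is a further letter of weight 1.

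Distinct runs of the automaton produce disjoint sets of words, and each set has the weight of its run. Hence $X=\mathrm{wt}(L)$. Each word is at least as long as the history that produces it, so the histories of length above $m$ contribute at most $\mathrm{wt}(L^{>m})$.

By Lemma 3, the numbers $\mathbb E\,\mathrm{wt}(L^{\le m})^s$ are computable. They increase to $\mathbb EX^s$, so we can enumerate its strict lower bounds. In parallel, run the procedure of Theorem 1. If $\mathbb EX^s$ is finite, the procedure halts, and (1) gives upper bounds that converge to it. If it is infinite, there are no rational upper bounds to enumerate. This proves Theorem 4(1) for the Real semiring, and (1) also proves Theorem 4(3).

Outside $\mathrm{Bad}(L,m,\delta)$ we have $0\le\psi(X)-\psi(\mathrm{wt}(L^{\le m}))\le\delta$. The $m$ supplied by Theorem 3 therefore approximates $\mathbb E\psi(X)$ within $2\delta$. So $\mathbb E\psi(X)$ is computable.

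### D.2 The Idempotent Semirings

The following lemma gives the probabilities of $r$-safety and $r$-reachability, in the sense of [15], for the random output.

**Lemma 9 (Safety and Reachability Probabilities).** In each of the eight semirings other than the Real semiring, and for each weight $r$ allowed in queries, the events $\forall h\in O:q(h)\preceq r$ and $\exists h\in O:q(h)\succeq r$ have rational probabilities that can be computed exactly.

*Proof.* By Lemma 3, it suffices to show that $\{h:q(h)\not\preceq r\}$ and $\{h:q(h)\succeq r\}$ are effectively regular.

The Boolean, Security, Why and Bottleneck semirings are distributive lattices. The weights of the automaton generate a finite subsemiring, so a finite automaton can track its entire weight vector.

In the other four semirings, the order is total and a finite sum is its $\preceq$-largest term. The two sets thus consist of the histories that have a run of weight $\succ r$, respectively $\succeq r$. The one exception is trivial: if $r$ is the semiring zero, the second set contains every history.

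Along a run, the weight moves monotonically towards an extreme value. This value is $\infty$ for Arctic and Tropical, 0 for Viterbi, and 1 for Probabilistic-union. If $r$ is not the extreme value, only finitely many weights can occur before $r$ is passed. A nondeterministic automaton can track these weights, and afterwards remember only that $r$ was passed. If $r$ is the extreme value, a run attains it exactly when one of its transitions does. ∎

In the five numeric cases, Lemma 9 gives the tail probabilities of $X$ at all rational thresholds. Riemann sums of the monotone integrand in $\mathbb E\psi(X)=\int_0^1\Pr[\psi(X)>t]\,dt$ then compute $\mathbb E\psi(X)$. The same method computes $\mathbb E\min(X,c)^s$ for rational $c$, and so gives all strict lower bounds on $\mathbb EX^s$. It remains to find upper bounds.

*Viterbi, Probabilistic-union and Bottleneck.* In the first two cases $X\le1$. In the third, $X$ takes finitely many values with known rational probabilities.

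*Arctic.* Use a single letter $c$ of weight 1. Map a transition of weight $n\in\mathbb N\cup\{\infty\}$ to $\{c^t:t\in\mathbb N,\ t\le n\}$. Then either $L=\{c^t:t\in\mathbb N,\ t\le X\}$, or $L$ is empty and $X=0$. So $X\le\mathrm{wt}(L)\le X+1$.

If $\mathbb EX^s<\infty$, Theorem 1 returns a certificate $(z,C)$. For $n\ge1$, the event $X\ge n$ implies $\mathrm{wt}_z(L)\ge z^n$. Markov's inequality gives an explicit geometric bound on $\Pr[X\ge n]$, and hence on the tail of $\sum_nn^s\Pr[X=n]$.

*Tropical.* Map a transition of finite weight $n$ to $\{c^n\}$. Then $X$ is the length of the shortest word of $L$, or $\infty$ if $L$ is empty. By Lemma 3 we can decide whether $\Pr[X=\infty]>0$, in which case $\mathbb EX^s=\infty$. Otherwise it suffices to bound $\mathbb EX^k$ for an integer $k>s$, since $\mathbb E[X^s\mathbf 1_{X>n}]\le n^{s-k}\,\mathbb EX^k$.

Let $\ell(M)$ be the maximum, over the nonempty entries of $M$, of the length of a shortest word in that entry, with $\max\emptyset=0$. We bound $\|\ell(M_e)\|_k$ by induction. Constants are immediate. For each binary operator, $\ell$ is at most the sum of its values on the operands.

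For $e=d^*$, take the chain (2) for the trivial monoid. Let $\tau$ be the time at which it enters a bottom strongly connected component. Every nonempty entry of $N_0$ is already nonempty in some $P_{0,n}$ with $n\le\tau$. Hence $\ell(N_0)\le\sum_{n\ge1}\ell(M_n)\mathbf 1_{\tau\ge n}$. The event $\tau\ge n$ is independent of $M_n$, so

$$\|\ell(N_0)\|_k\le\|\ell(M_d)\|_k\sum_{n\ge1}\Pr[\tau\ge n]^{1/k}.$$

The absorption time of a known finite chain has a computable geometric tail bound, which bounds this sum.

### D.3 Proofs of Theorem 4 and Corollary 1

We have proved parts (1) and (3) of Theorem 4, and that $\mathbb E\psi(X)$ is computable in every numeric semiring.

For part (2), note that $X^{(m)}$ converges monotonically to $X$. It decreases in the Tropical semiring and increases in the others. Hence

$$\mathbb E\,|\psi(X)-\psi(X^{(m)})|=|\mathbb E\psi(X)-\mathbb E\psi(X^{(m)})|.$$

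The right side is computable and tends to 0. We can therefore find an $m$ that makes it as small as desired for all $k$ queries. The joint distribution of $X_1^{(m)},\dots,X_k^{(m)}$ has finite support and is computable by Lemma 3. A computable function on the compact space $[0,\infty]^k$ has a computable bound and a computable modulus of uniform continuity. Markov's inequality now gives an $m$ for which $\mathbb E\varphi(X_1^{(m)},\dots,X_k^{(m)})$ is within any requested error of $\mathbb E\varphi(X_1,\dots,X_k)$. This proves Theorem 4. ∎

For Corollary 1(1), enumerate strict lower and upper bounds until $r$ appears. For (2), put $Y=\max_lX_l$. For rational $c>0$,

$$\mathbb E\min(Y,c)^s\le\mathbb EY^s\le\mathbb E\min(Y,c)^s+\sum_l\big(\mathbb EX_l^s-\mathbb E\min(X_l,c)^s\big).$$

Both bounds are computable by Theorem 4, and both converge to $\mathbb EY^s$ in $[0,\infty]$ as $c\to\infty$.

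For (3), $X^s$ is a Scott-continuous function of the output. Its expectations under the star-free approximants are computable and increase to $\mathbb EX^s$ [13, Corollary 23]. Compare them with the value from Theorem 4 until the gap is small enough. ∎

## E Undecidability

*Proof of Theorem 5.* We reduce from Post's correspondence problem: given morphisms $g_1,g_2:\Delta^*\to\{0,1\}^*$, is there a nonempty word $w$ with $g_1(w)=g_2(w)$?

By Lemma 1(2), it suffices to construct random rational languages. Weights $v_\pi$ on logged packets are expressed by the query $(\bigoplus_\pi v_\pi\odot(\pi!;\mathsf{dup}))^*;\mathit{any}$.

Write $[L]_{kl}$ for the matrix with $L$ at position $(k,l)$ and all other entries empty. If $L$ is a random rational language, multiplying its expression by constants on both sides gives an expression for $[L]_{kl}$. All index sets below have at least two elements, two of which we call 1 and 2.

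Let $d$ choose uniformly among the constants $[\{c\}]_{1l}$ with $c\in\Delta$ and $l\in\{1,2\}$. Entry $(1,2)$ of $M_{d^*}$ contains at most one word, and almost surely exactly one, which we call $W$. For each nonempty $w$, we have $\Pr[W=w]=(2|\Delta|)^{-|w|}$. Put

$$\theta\triangleq\Pr[g_1(W)=g_2(W)].$$

Then $\theta>0$ exactly when the instance has a solution.

On nonempty words, every rational transduction is effectively an entry of a matrix map $\sigma$ as in Lemma 2 [2, Section III.7]. So the image of $\{W\}$ under a rational transduction is a random rational language.

(1) Let $B=\{g_1(W)\#,\ g_2(W)\#\}$. Then $|B|\le2$ and $\mathbb E|B|=2-\theta$.

(2) The map $w\mapsto\{0,1\}^*\setminus\{g_2(w)\}$ is a rational transduction. A transducer copies a prefix of $g_2(w)$ and then stops early, or writes a wrong letter followed by anything, or reaches the end and appends a nonempty word. Let

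$$L=\{g_1(W)\}\cup\big(\{0,1\}^*\setminus\{g_2(W)\}\big),$$

with both letters of weight $1/4$. Since $\mathrm{wt}(\{0,1\}^*)=2$,

$$X=2-4^{-|g_2(W)|}\,\mathbf 1_{g_1(W)\ne g_2(W)}.$$

Put $\kappa=(2|\Delta|)^{-1}\sum_{c\in\Delta}4^{-|g_2(c)|}\le\frac12$. Then $\mathbb E\,4^{-|g_2(W)|}=\kappa/(1-\kappa)$. For the rational number $r=2-\kappa/(1-\kappa)$, we have $\mathbb EX\le r$ exactly when $\theta=0$.

(3) Let $L$ be entry $(1,2)$ of $([B]_{11}\oplus_{1/2}[\{\varepsilon\}]_{12})^*$. With probability $2^{-n-1}$, it is a product $B_1\cdots B_n$ of independent copies of $B$. In particular it is almost surely finite. The separators ensure that $|B_1\cdots B_n|=\prod_t|B_t|$. Thus

$$\mathbb E|L|=\sum_{n\ge0}2^{-n-1}(2-\theta)^n=\frac1\theta,$$

which is finite exactly when $\theta>0$.

(4) Let $L=\bigcup_nB_1\cdots B_n$, which is entry $(1,1)$ of $([B]_{11})^*$. Give $\#$ weight $1/2$ and the other letters weight 1. Then $X=\sum_n\prod_{t\le n}(|B_t|/2)$. If $\theta=0$, then $X=\infty$ almost surely. If $\theta>0$, then $\mathbb EX=2/\theta$, so $X$ is almost surely finite.

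(5) Repeat the construction in (4) with $B'=\{g_1(W)\#_1,\ g_2(W)\#_2\}$. Let $W_1,W_2,\dots$ be the independent words it samples. Two words of $L$ that differ only in their last letter have the form $u\#_1$ and $u\#_2$. They contain the same number $n$ of separators, and comparing their last blocks gives $g_1(W_n)=g_2(W_n)$. Conversely, this equality for any $n$ produces such a pair. The event therefore has probability 0 if $\theta=0$, and probability 1 if $\theta>0$. ∎
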